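# Tight Mixing of the Gibbs Sampler for Probit Matrix Factorization via Robust Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Probit matrix factorization is a standard Bayesian model for binary and ordinal tables, such as test answers, votes and ratings. Since 1992 it has been fitted by a Gibbs sampler that alternates between imputing latent entries and solving randomized least squares problems. The posterior is not log-concave, and to our knowledge no polynomial bound on the mixing time was known. We determine this mixing time up to a logarithmic factor.

Consider an $m\times n$ table with $m\ge n$, drawn from the rank-$k$ model and observed on any sufficiently good biregular expander with $d\ge k^2\,\mathrm{polylog}(m)$ entries per row. From an explicit starting point, $O((d/k)\log m)$ sweeps give a sample within total variation distance $m^{-10}$ of the posterior, up to a rotation of the factors. On dense designs this holds for the unmodified sampler. On sparse designs we zero out unusually long rows. The sampler needs $\Omega(d/k)$ sweeps even from a typical posterior point. The proof views the difference between two coupled chains as an inexact alternating minimization for a weighted low rank approximation problem.

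## 1 Introduction

Given an $m\times n$ table of discrete responses and a rank $k$, probit matrix factorization asks for a sample from the posterior distribution of two factors $X\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{n\times k}$. The factors have Gaussian priors. An observed response reports which interval contains the latent value $M_{ij}=\langle x_i,y_j\rangle+\text{noise}$. With two intervals this is Bayesian 1-bit matrix completion [DPBW14, CA18]. Versions of the model underlie item response theory [Alb92, BG01], the analysis of roll-call votes [CJR04] and collaborative filtering [PTW12].

In practice the model is fitted by the Gibbs sampler of Albert and Chib [Alb92, AC93]. It imputes $M$, redraws $X$ given $(M,Y)$, and redraws $Y$ given $(M,X)$. Its convergence is well understood when one factor is known, since the model is then a probit regression with a log-concave posterior [RH07, QH19, AZ25]. There are also sharp results for additive Gaussian models of a table [GO17, PRZ20]. When both factors are unknown, the guarantees we know of concern other algorithms and real-valued Gaussian observations [MR20, MW23]. This leads to the following question.

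*Does the Gibbs sampler for probit matrix factorization mix in polynomial time, and how many sweeps does it need?*

We answer it with an idea from optimization. Song, Ye, Yin and Zhang [SYYZ25], building on Li, Liang and Risteski [LLR16], showed that alternating minimization for weighted low rank approximation is robust. Only the well-conditioned regressions need accurate solutions. The spectral gap of the weight matrix keeps the others rare, and clipping limits the harm they do. We show that the same mechanism contracts two coupled Gibbs samplers.

**Theorem 1.1** (Informal version of Theorem 4.3). *Under Assumption 2.1, Algorithm 1 samples the posterior to expected total variation error $m^{-10}$ in $O((d/k)\log m)$ sweeps, where $d$ is the number of observations per row. Clipping can be omitted if at least a $1/\log m$ fraction of the table is observed, or if the chain starts from a typical posterior point. From a typical posterior point, $\Omega(d/k)$ sweeps are necessary.*

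**Algorithm 1** (Main algorithm). $\mathrm{Clip}$ zeroes every row of norm greater than $4\sqrt\rho$, where $\rho=\Theta(k\log m)$. The *plain sampler* omits it.

1. Compute $(X,Y)$ by Algorithm 2.
2. Repeat the following *sweep* $t$ times.
   - For each observed $(i,j)$, draw $M_{ij}\sim\mathcal N(\langle x_i,y_j\rangle,\sigma^2)$ conditioned on the observed interval.
   - With fresh standard Gaussian $G_{ij}\in\mathbb R$ and $h_i\in\mathbb R^k$, set
   $$x_i\leftarrow\arg\min_x\ \sigma^{-2}\sum_{j:(i,j)\text{ observed}}(M_{ij}+\sigma G_{ij}-\langle x,y_j\rangle)^2+\|x-h_i\|^2$$
   for every $i$. Then set $X\leftarrow\mathrm{Clip}(X)$.
   - Update and clip $Y$ in the same way, using the new $X$ and fresh noise.
3. Return $(XO,YO)$ for a uniformly random orthogonal matrix $O$.

**Remark 1.2.** The perturbed regression is an exact draw from the conditional law of $x_i$ [PY10]. Thus the plain sampler is the usual Gibbs sampler. The last line accounts for the rotation invariance of the posterior and does not change $XY^\top$.

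**Roadmap.** Section 2 states the model. Section 3 explains the ideas. Section 4 gives the results and compares them with earlier work, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

Let $\Omega\subseteq[m]\times[n]$ be the set of observed positions and $W$ its $0/1$ matrix. We write $j\sim i$ when $(i,j)\in\Omega$, and $\mathrm{avg}$ for a uniform average. The rows of $X,Y,A,E,H$ are $x_i,y_j,a_i,e_j,h_i$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product and $Y^\dagger$ for the pseudoinverse. For a matrix $A$ with $r$ rows, and an array $D$ on $\Omega$, define
$$|A|:=\|A\|_F/\sqrt r,\qquad \|D\|_\Omega^2:=\mathrm{avg}_\Omega D_{ij}^2,\qquad C_i(Y):=\mathrm{avg}_{j\sim i}\,y_jy_j^\top .$$
In a matrix equation, $O(x)$ is an error in spectral norm. The symbol $O_F(x)$ is an error in Frobenius norm for a $k\times k$ matrix, and in $|\cdot|$ for a tall matrix.

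Constants depend only on the parameter $\beta$ below, and $m$ is sufficiently large. "With high probability" means with probability $1-O(m^{-20})$. We put
$$L:=\log m,\qquad \epsilon:=L^{-4},\qquad \rho:=C_\rho kL$$
for a large constant $C_\rho$. The notation $\widetilde O$ hides powers of $L$.

### 2.2 Background on Probit Matrix Factorization

**Assumption 2.1.** Fix $\beta>0$, let $\sigma:=\sqrt k/\beta$, and let $m\ge n$.

1. The entries of $X^*$, $Y^*$ and $\xi$ are independent standard Gaussians, and $M^*=X^*Y^{*\top}+\sigma\xi$.
2. The real line is partitioned into known intervals, each inside $(-\infty,0]$ or $(0,\infty)$. Single points are allowed as intervals. For $(i,j)\in\Omega$ we observe the interval containing $M^*_{ij}$.
3. The fixed design $\Omega$ has $d$ entries in each row and $d'$ in each column, and
$$d\ge k^2L^{80},\qquad \gamma:=\Big\|\frac{W}{\sqrt{dd'}}-\frac{\mathbf 1_m\mathbf 1_n^\top}{\sqrt{mn}}\Big\|\le\frac1{kL^{20}} .$$

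Item 1 gives the signal $\langle x_i^*,y_j^*\rangle/\sigma$ variance $\beta^2$. Item 2 covers binary, ordinal and censored data. Item 3 is a spectral gap condition in the style of [LLR16]. It holds for near-Ramanujan designs of this degree, and for the complete table when $n\ge k^2L^{80}$. We have not optimized the powers of $L$.

Define $s:=d/\sigma^2=\beta^2d/k$ and $s':=d'/\sigma^2\ge s$. We will often use $\gamma\rho\le\epsilon^3$ and $\rho/s\le\epsilon^3$.

**Problem 2.2.** Given the observations, sample from the conditional law $\pi$ of $(X^*,Y^*)$.

## 3 Technical Overview

The analysis of [SYYZ25] measures the distance from an iterate to a fixed ground truth. A Markov chain never approaches a fixed point, so we need a different reference. We use a second chain started from $\pi$. By Bayes' rule, each of its states has the same joint law with the data as $(X^*,Y^*)$. This is the Nishimori identity [ZK16]. The reference is therefore a Gaussian matrix with independent Gaussian residuals at every time, although the data are reused in every sweep.

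We run the two chains with the same noise. If their products $XY^\top$ differ by $\delta$, their imputed entries differ by $(1-w_{ij})\delta_{ij}$ with random weights $w_{ij}\in[0,1]$. The two regressions then project this difference back onto the low rank directions. To first order, this is the EM iteration for *weighted* low rank approximation [SJ03].

Three obstacles remain.

First, the weights are far from uniform. An entry with a large mean carries almost no information, and a long row may consist mostly of such entries. We prove contraction on the short rows and columns first, and then transfer it to the long ones.

Second, the chain we run may have ill-conditioned regressions. Here we follow [SYYZ25]. Their number is proportional to the squared distance between the chains, with a small coefficient, so clipping makes their total effect negligible.

Third, the likelihood is unchanged by $(X,Y)\mapsto(XT^{-1},YT)$ for symmetric invertible $T$. Only the prior pulls $T$ towards the identity, at rate $1/s$. Any error of constant relative size would overwhelm this drift. We therefore factor out $T$ exactly, and show that the effects of the imputed entries on $T$ cancel between the two halves of a sweep. The same slow direction gives the lower bound.

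Once the chains are very close, one maximal coupling makes them equal, as in [RR02, CPZ24].

## 4 Our Results

### 4.1 Distance Between Two Chains

**Definition 4.1.** Let $(X,Y)$ be the reference state and $(X',Y')$ another state. Write the polar decomposition $Y^\dagger Y'=TQ$, with $T$ positive definite and $Q$ orthogonal. Define $A$ and $E$ by
$$X'=(X+A)T^{-1}Q,\qquad Y'=(Y+E)TQ .$$
Then $Y^\top E=0$ and $X'Y'^\top=(X+A)(Y+E)^\top$. Set
$$\alpha:=(|A|^2+|E|^2)^{1/2},\qquad b:=\|\log T\|_F .$$

The number $\alpha$ measures the difference that the likelihood can detect, and $b$ measures the difference that it cannot.

### 4.2 Robustness Analysis for One Sweep

Call row $i$ *well-conditioned* if $\|C_i(Y')+I/s-I\|\le1/2$, and likewise for columns. Our upper bounds remain true if all other regressions return arbitrary vectors before clipping.

**Lemma 4.2** (Informal version of Lemma E.1). *If $\alpha,b\le\epsilon$, then with high probability one coupled sweep gives*
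$$\alpha^+\le(1-L^{-3}/3)\,\alpha+O(b/s),\qquad b^+\le(1-1/s)\,b+O(\epsilon)(\alpha+b/s).$$

### 4.3 Main Result

Let $\pi_t$ be the law of the output after $t$ sweeps, given the observations and the starting point. The expectations below average over both.

**Theorem 4.3** (Formal version of Theorem 1.1). *Under Assumption 2.1, there are constants $c,C>0$ such that the following hold.*

- *Part 1. For $CsL\le t\le m^2$, Algorithm 1 satisfies $\mathbb E\|\pi_t-\pi\|_{TV}\le m^{-10}$.*
- *Part 2. The plain sampler satisfies the same bound if it starts from a draw from $\pi$. It also does so if it starts from Algorithm 2 and $d\ge n/L$.*
- *Part 3. The guarantee of Part 1 can be attained with $\widetilde O(|\Omega|k)$ operations per sweep and $\widetilde O(|\Omega|d+n^3)$ operations in total.*
- *Part 4. For $t\le cs$, the plain sampler started from a draw from $\pi$ satisfies $\mathbb E\|\pi_t-\pi\|_{TV}\ge0.9$.*

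In Parts 2 and 4 the initial draw is conditioned on, so these are statements about mixing from a single typical point. Part 3 charges unit cost for arithmetic, elementary functions and univariate (truncated) Gaussian draws, and $O(n^3)$ for an eigendecomposition.

### 4.4 Comparisons with Recent Works

For probit regression, [QH19, AZ25] give quantitative convergence bounds for the Albert–Chib sampler. These treat the design matrix as known. Here it is the other factor, which changes in every sweep.

Moitra and Risteski [MR20] analyze Langevin dynamics for positive semidefinite matrix completion with Gaussian observations. They require an inverse noise variance polynomial in the dimension and a number of observations per row growing at least as $k^6$. We need $k^2\,\mathrm{polylog}(m)$ observations per row, each of which may be a single noisy bit.

Montanari and Wu [MW23] use a diffusion to sample the posterior of a fully observed rank-one spiked matrix. They reach constant signal-to-noise ratio, which we do not. Their guarantee is in normalized Wasserstein distance, while ours is in total variation. Tolbert [Tol26] studies Bayesian matrix completion with nuclear norm regularization, which gives a different posterior.

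Ceriani, Pandolfi and Zanella [CPZ24] prove coupling bounds for Gibbs samplers with Gaussian targets and study matrix factorization experimentally. Gao and Owen [GO17] show that the Gibbs sampler for an additive table slows down as the data grow. Theorem 4.3 establishes the same behavior for the bilinear probit model, with a matching upper bound.

## 5 Conclusion

We showed that the Gibbs sampler for probit matrix factorization mixes in $\widetilde\Theta(d/k)$ sweeps, which gives a polynomial-time posterior sampler. The result assumes a correctly specified model with known cut points and no intercepts, and a good starting point, which we construct. The lower bound concerns the factors; their product may mix faster. It remains open to handle intercepts, arbitrary starting points, and designs with only $\widetilde O(k)$ entries per row.

# Appendix

**Roadmap.** Section A collects basic tools, and Section B describes the reference chain. Sections C and D analyze the imputation and the regression. Section E combines them. Section F constructs the starting point, and Section G proves Theorem 4.3.

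## A Basic Tools

**Fact A.1** ([Ver18, BvH16]). *Let $r\ge d$. Each of the following holds with high probability, with enough slack for a union bound over rows and columns.*

1. *For $r$ i.i.d. vectors in $\mathbb R^k$ with $O(1)$-subgaussian marginals, the empirical mean and second moment matrix are within $O(\sqrt{(k+L)/r})$ of their expectations.*
2. *A standard Gaussian $r\times k$ matrix $G$ has $\|G\|\le2\sqrt r$ and $\max_{\|u\|=1}\|Gu\|_4=O(r^{1/4}+\sqrt k+\sqrt L)$.*
3. *A standard Gaussian $m\times n$ matrix $G$ has $\|W\circ G\|=O(\sqrt{d'})$.*

**Lemma A.2** (Expander mixing). *For vectors $f_i$ and $g_j$ in a Euclidean space,*
$$\big|\mathrm{avg}_\Omega\langle f_i,g_j\rangle-\langle\mathrm{avg} f_i,\mathrm{avg}\, g_j\rangle\big|\le\gamma\,(\mathrm{avg}\|f_i\|^2)^{1/2}(\mathrm{avg}\|g_j\|^2)^{1/2}.$$
*In particular, if the rows of $X$ and $Y$ have norm at most $\sqrt\rho$, then*
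$$\Big|\mathrm{avg}_\Omega\langle a_i,y_j\rangle\langle x_i,e_j\rangle-\frac{\mathrm{tr}(X^\top A\,Y^\top E)}{mn}\Big|\le\gamma\rho|A||E|.\tag{1}$$

*Proof.* Apply the definition of $\gamma$ to each coordinate, using $|\Omega|=\sqrt{dd'mn}$, and then use Cauchy–Schwarz. For (1), take $f_i=a_ix_i^\top$ and $g_j=y_je_j^\top$. ∎

**Lemma A.3.** *Suppose $X^\top X/m$ and $Y^\top Y/n$ are $I+O(\epsilon)$. Let $\eta:=\min_{Q}(|X'-XQ|+|Y'-YQ|)$ over orthogonal $Q$. If $\eta=O(\epsilon)$ or $\alpha+b=O(\epsilon)$, then $\alpha+b=\Theta(\eta)$.*

*Proof.* If $\alpha+b=O(\epsilon)$, Definition 4.1 gives $\eta=O(\alpha+b)$. Conversely, let $\eta=O(\epsilon)$ be attained by $Q_0$. Then $T_0:=Y^\dagger Y'=Q_0+O_F(\eta)$. Singular values are $1$-Lipschitz in Frobenius norm (Mirsky's inequality), so $b=O(\eta)$. Also $A=X'T_0^\top-X$ and $E=Y'T_0^{-1}-Y$ are $O_F(\eta)$. ∎

## B The Reference Chain

The reference chain is the plain sampler with exact regressions, started from $\pi$. Denote one sweep by
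$$(X_0,Y_0)\to M\to X_1\to Y_1,$$
and its regression noises by $(G_1,H_1)$ and $(G_2,H_2)$.

We implement the imputation by quantiles. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For an observed interval, let $l$ be the endpoint nearest to zero and $r$ the other endpoint. Given a uniform $\omega\in(0,1)$, define $q(\theta)$ by
$$\Phi\Big(\frac{q(\theta)-\theta}\sigma\Big)=(1-\omega)\Phi\Big(\frac{l-\theta}\sigma\Big)+\omega\,\Phi\Big(\frac{r-\theta}\sigma\Big).\tag{2}$$
Then $M_{ij}=q_{ij}(\theta_{ij})$, where $\theta=X_0Y_0^\top$ and each entry has its own $\omega_{ij}$.

Let $K:=10^6$. A row of $X_0$ or $Y_0$ is *short* if its squared norm is at most $Kk$. An entry $(i,j)\in\Omega$ is *active* if
$$|\theta_{ij}|\le K\sqrt k,\qquad |M_{ij}-\theta_{ij}|\le K\sigma,\qquad \omega_{ij}\le1-1/K .$$
Let $S_i$ be the set of $j\sim i$ for which $y_{0,j}$ is short and $(i,j)$ is active.

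**Definition B.1.** A sweep is *typical* if the following conditions hold, along with their counterparts for columns. In (T1)–(T3), $(X,Y)$ ranges over $(X_0,Y_0)$, $(X_1,Y_0)$ and $(X_1,Y_1)$.

- **(T1)** $\|x_i\|^2\le\rho$ and $|M_{ij}-\langle x_i,y_j\rangle|\le\sqrt\rho$.
- **(T2)** $\|C_i(Y)-I\|\le\epsilon$, and $\mathrm{avg}_{j\sim i}\langle u,y_j\rangle^4=O(\|u\|^4)$ for all $u$.
- **(T3)** $\|W\circ(M-XY^\top)\|\le\epsilon\sqrt{dd'}$.
- **(T4)** For every $i$, we have $d^{-1}\sum_{j\in S_i}y_{0,j}y_{0,j}^\top\succeq\mu I$, where $\mu:=cL^{-3/2}$ for a small constant $c$. If $x_{0,i}$ is short, then also $d^{-1}\sum_{j\sim i,\,j\notin S_i}y_{0,j}y_{0,j}^\top\preceq I/100$.
- **(T5)** The entries of $\sigma G_1$ and the rows of $H_1$ have size at most $\sqrt\rho$. Moreover, $\sigma\|W\circ G_1\|\le\epsilon\sqrt{dd'}$, $\|H_1\|\le2\sqrt m$, $|X_1-X_0|\le\epsilon$ and $\|X_1^\top H_1\|\le3\epsilon m$.

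Averaging (T2) over $i$ gives $Y^\top Y/n=I+O(\epsilon)$, and similarly for $X$. By (T2) and (1),
$$\|AY^\top+XE^\top\|_\Omega^2=(1\pm2\epsilon)(|A|^2+|E|^2)\qquad\text{whenever }Y^\top E=0.\tag{3}$$

**Lemma B.2.** *Each sweep of the reference chain is typical with high probability.*

*Proof.* Every update draws from a conditional law of the model. Hence each of the three triples $(X,Y,M)$ is distributed as $(X^*,Y^*,M^*)$, with $M$ restricted to $\Omega$. Conditions (T1)–(T3) follow from Gaussian tail bounds and Fact A.1.

For (T4), condition on $x=x_{0,i}$ with $\|x\|^2\le\rho$. The triples $(y_{0,j},M_{ij},\omega_{ij})$ for $j\sim i$ are i.i.d. By Fact A.1 it suffices to bound expectations.

If $x$ is short, Markov's inequality gives $\Pr[j\notin S_i]\le4/K$. By Cauchy–Schwarz, for a unit vector $u$,
$$\mathbb E[\mathbf 1_{j\notin S_i}\langle u,y\rangle^2]\le\sqrt{12/K}<1/200.$$

For general $x$, rotate so that $x$ lies along the first axis. Put $h:=\min\{1,K\sqrt{k/\rho}\}=\Omega(L^{-1/2})$. Consider the event that the first coordinate of $y$ is at most $h$ in absolute value and the rest of $y$ has squared norm at most $(K-1)k$. Given any such $y$, we have $j\in S_i$ with probability at least $1-2/K$. The second moment matrix of $y$ on this event is diagonal, with entries $\Omega(h^3)$. This proves (T4).

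For (T5), given $(M,Y_0)$, the vectors $x_{0,i}$ and $x_{1,i}$ are independent draws from one Gaussian. Its covariance is $(I+sC_i(Y_0))^{-1}\preceq2I/s$. Thus $|X_1-X_0|^2=O(\rho/s)\le\epsilon^2$ with high probability. Since $H_1$ is independent of $X_0$, we have $\|X_0^\top H_1\|\le\epsilon m$, and so $\|X_1^\top H_1\|\le3\epsilon m$. The remaining bounds follow from Gaussian tails and Fact A.1. Columns are treated in the same way. ∎

## C Key Property for the Imputation Step

In this section the sweep is typical and $(X,Y)=(X_0,Y_0)$.

**Lemma C.1.** *Each $q_{ij}$ is nondecreasing and $1$-Lipschitz. For an active entry and every $\delta\in\mathbb R$,*
$$|q_{ij}(\theta_{ij}+\delta)-q_{ij}(\theta_{ij})|\le|\delta|-\Omega(1)\cdot\min\{|\delta|,\sigma\}.$$

*Proof.* Differentiating (2) gives $q'(\theta)=1-w(\theta)$, where
$$w(\theta)=\frac{(1-\omega)\varphi((l-\theta)/\sigma)+\omega\,\varphi((r-\theta)/\sigma)}{\varphi((q(\theta)-\theta)/\sigma)} .$$
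Clearly $w\ge0$. Since $\varphi\circ\Phi^{-1}$ is concave, $w\le1$.

For an active entry, $|l|\le|M_{ij}|\le K(\beta+1)\sigma$. So whenever $|\theta-\theta_{ij}|\le\sigma$,
$$w(\theta)\ge\frac{\varphi(K(2\beta+1)+1)}{K\varphi(0)}=\Omega(1).$$
Integrating $q'$ proves the claim. ∎

**Lemma C.2.** *If $Y^\top E=0$ and $\delta=AY^\top+XE^\top$, then*
$$\mathcal Q:=\mathrm{avg}_\Omega\,\mathbf 1_{\rm active}\,\delta_{ij}^2=\Omega(\mu)\,(|A|^2+|E|^2).$$

*Proof.* A subscript $\mathrm{sh}$ means that we zero the rows whose index is not short. By (T4), $Y_{\rm sh}^\top Y_{\rm sh}$ is invertible. Choose $\Gamma\in\mathbb R^{k\times k}$ so that $\bar E:=E+Y\Gamma$ satisfies $Y^\top\bar E_{\rm sh}=0$, and put $\bar A:=A-X\Gamma^\top$. Then $\delta=u+v$, where $u:=\bar AY^\top$ and $v:=X\bar E^\top$.

Let $\chi_0$ indicate the entries whose row and column are both short, and let $\chi$ indicate the active entries among them. By (T2) and (T4),
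$$\mathrm{avg}_\Omega\,\chi(u^2+v^2)\ge(0.99-\epsilon)(|\bar A_{\rm sh}|^2+|\bar E_{\rm sh}|^2).$$
For the cross term,
$$|\mathrm{avg}_\Omega\,\chi uv|\le|\mathrm{avg}_\Omega\,\chi_0uv|+|\mathrm{avg}_\Omega(\chi_0-\chi)uv|\le(\gamma\rho+0.01)|\bar A_{\rm sh}||\bar E_{\rm sh}|,$$
where the second step uses (1) for the first term, and Cauchy–Schwarz with (T4) for the second. Hence $\mathcal Q\ge(|\bar A_{\rm sh}|^2+|\bar E_{\rm sh}|^2)/2$.

We now include all rows:
$$\mu|\bar A|^2\le\mathrm{avg}_\Omega\,\mathbf 1_{j\in S_i}u_{ij}^2\le2\mathcal Q+2\,\mathrm{avg}_\Omega\,\mathbf 1_{j\text{ short}}\,v_{ij}^2\le2\mathcal Q+4|\bar E_{\rm sh}|^2\le10\mathcal Q,$$
where the first step uses (T4), the second uses $u=\delta-v$, and the third uses (T2). Likewise $\mu|\bar E|^2\le10\mathcal Q$. Finally, (3) and (T2) give $|A|^2+|E|^2\le2\|\delta\|_\Omega^2\le6(|\bar A|^2+|\bar E|^2)$. ∎

**Lemma C.3.** *Suppose $\alpha\le\epsilon$ and the rows of $A$ and $E$ have norm $O(\sqrt\rho)$. If both chains use the same $\omega$, then $D:=M'-M$ satisfies $\|D\|_\Omega\le(1-L^{-3})\alpha$.*

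*Proof.* The two products differ by $\delta+AE^\top$, where $\delta=AY^\top+XE^\top$. By Lemma A.2,
$$\|AE^\top\|_\Omega^2\le\mathrm{avg}_\Omega\|a_i\|^2\|e_j\|^2\le|A|^2|E|^2+O(\gamma\rho)|A||E|=O(\epsilon^2\alpha^2).$$
Let $D^0_{ij}:=q_{ij}(\theta_{ij}+\delta_{ij})-q_{ij}(\theta_{ij})$. By Lemma C.1, $\|D-D^0\|_\Omega=O(\epsilon\alpha)$.

Put $\tau:=\sqrt k\,L^{1.4}$. By (T2), $\mathrm{avg}_\Omega\,\delta_{ij}^4=O(\rho\alpha^2)$. So the entries with $|\delta_{ij}|>\tau$ contribute $O(\rho\alpha^2/\tau^2)=o(\mu)\alpha^2$ to $\|\delta\|_\Omega^2$.

On every active entry with $|\delta_{ij}|\le\tau$, Lemma C.1 gives $(D^0_{ij})^2\le(1-\Omega(\sigma/\tau))\delta_{ij}^2$. On every entry, $|D^0_{ij}|\le|\delta_{ij}|$. By (3) and Lemma C.2,
$$\|D^0\|_\Omega^2\le(1+2\epsilon)\alpha^2-\Omega(\mu\sigma/\tau)\alpha^2=(1-\Omega(L^{-2.9}))\alpha^2.$$
Adding the error $O(\epsilon\alpha)$ finishes the proof. ∎

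## D Key Property for the Robust Update

The next lemma is our counterpart of the update lemma of [SYYZ25]. It is stated for the row step. The column step is the same with $s'$ in place of $s$.

**Lemma D.1.** *In a typical sweep, let $X$ be computed from $(Y,M)$ with noise $(G,H)$. Let $X'$ be the clipped update computed from $Y'=(Y+E)T$ and $M'=M+D$ with the same noise, where $T$ is positive definite. Regressions that are not well-conditioned may return anything.*

*Suppose the rows of $E$ have norm $O(\sqrt\rho)$, and that $|E|$, $\|D\|_\Omega$ and $b=\|\log T\|_F$ are $O(\epsilon)$. We do not assume $Y^\top E=0$. Define*
$$N:=(W\circ D)Y/d,\qquad F:=X(I-T^{-2})+H(T^{-1}-I),$$
$$V:=X'T-X+XE^\top Y/n-F/s,\qquad\Delta:=|E|+\|D\|_\Omega+b/s.$$
*Then*
$$|V|\le|N|+O(\epsilon\Delta),\qquad X^\top V/m=X^\top N/m+O_F(\epsilon\Delta).$$

*Proof.* By (T2) and (T5), $|N|\le(1+\epsilon)\|D\|_\Omega$ and $|F|=O(b)$. The rows $f_i$ of $F$ have norm $O(\epsilon\sqrt\rho)$.

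**Counting bad rows.** Call $i$ *bad* if $\mathrm{avg}_{j\sim i}\|e_j\|^2>|E|^2+\epsilon^2$, and *good* otherwise. By the definition of $\gamma$,
$$\mathrm{avg}_i\big(\mathrm{avg}_{j\sim i}\|e_j\|^2-|E|^2\big)^2\le\gamma^2\,\mathrm{avg}_j\|e_j\|^4=O(\gamma^2\rho|E|^2).$$
Thus the fraction of bad rows is $O(\gamma^2\rho|E|^2/\epsilon^4)=O(\epsilon^2|E|^2/\rho)$. For a good row, $C_i(Y+E)=I+O(\epsilon)$, so the row is well-conditioned.

**Good rows before clipping.** Let $R:=M+\sigma G-XY^\top$. The normal equation of the reference chain reads
$$\mathrm{avg}_{j\sim i}R_{ij}y_j=(x_i-h_i)/s.$$
Let $\tilde x_i$ be $T$ times the unclipped solution of the other chain. With $B_i:=C_i(Y+E)+T^{-2}/s$, its normal equation is
$$B_i\tilde x_i=\mathrm{avg}_{j\sim i}(M_{ij}+D_{ij}+\sigma G_{ij})(y_j+e_j)+T^{-1}h_i/s.$$
Subtracting $B_ix_i$ gives the exact identity
$$\begin{aligned}B_i(\tilde x_i-x_i)={}&N_i-\mathrm{avg}_{j\sim i}\langle x_i,e_j\rangle y_j+f_i/s\\&+\mathrm{avg}_{j\sim i}R_{ij}e_j+\mathrm{avg}_{j\sim i}(D_{ij}-\langle x_i,e_j\rangle)e_j .\end{aligned}\tag{4}$$
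We stack these vectors over $i$ and bound three of the terms.

- By (1) and duality, the second term is $-XE^\top Y/n+O_F(\gamma\rho|E|)$.
- By (T3) and (T5), the fourth term is $O_F(\epsilon|E|)$.
- By Cauchy–Schwarz and (T2), the last term restricted to good rows is $O_F(\epsilon(\|D\|_\Omega+|E|))$.

Also $B_i=I+O(\epsilon)$ on good rows. Let $t_i$ be row $i$ of $X-XE^\top Y/n+F/s$. We conclude that
$$\tilde x_i-t_i=N_i+r_i\quad\text{for good }i,\qquad \frac1m\sum_{i\text{ good}}\|r_i\|^2=O(\epsilon^2\Delta^2).$$

**Clipping.** We have $V_i=Tx_i'-t_i$ and $\|t_i\|\le1.1\sqrt\rho$. There are three cases.

- A good row that is not clipped has $V_i=N_i+r_i$.
- A good row that is clipped has $\|N_i+r_i\|\ge2\sqrt\rho\ge\|V_i\|$. The fraction of such rows is therefore $O(\Delta^2/\rho)$.
- A bad row has $\|V_i\|\le6\sqrt\rho$. Together, these rows contribute $O(\epsilon^2|E|^2)$ to $|V|^2$.

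This proves the first claim.

Let $S$ be the set of rows that are bad or clipped. Its density is $O(\epsilon^2/\rho)$, so $\|X_S\|_F=O(\epsilon\sqrt m)$ by (T1). The rows in $S$ contribute $O(\epsilon)(|V|+|N|)=O(\epsilon\Delta)$ to $\|X^\top(V-N)\|_F/m$. The other rows contribute $O(\epsilon\Delta)$ through the $r_i$. ∎

## E The Analysis of the Induction Lemma

We couple the two chains as follows. At the start of a sweep, compute $Q$ from Definition 4.1, taking $Q=I$ if it is undefined. The second chain uses the same $\omega,G_1,G_2$ as the reference, together with $H_1Q$ and $H_2Q$. Since $Q$ depends only on the past, each chain has the correct marginal law. Exact updates and clipping commute with rotations, so we may assume $Q=I$ when analyzing one sweep.

**Lemma E.1.** *Suppose the sweep is typical, $\alpha,b\le\epsilon$, and the second chain starts with rows of norm at most $4\sqrt\rho$. There is a constant $C_1\ge1$ such that, after the sweep,*
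$$\alpha^+\le(1-L^{-3}/3)\alpha+C_1b/s,\qquad b^+\le(1-1/s)b+C_1\epsilon(\alpha+b/s).$$

*Proof.* Put $\Delta:=\alpha+b/s$ and $B:=\log T$. Lemma C.3 gives $\|D\|_\Omega\le(1-L^{-3})\alpha$.

Apply Lemma D.1 to the row step, obtaining $N_1,F_1,V_1$. Since $Y_0^\top E=0$,
$$X_1'=(X_1+A_1)T^{-1},\qquad A_1=V_1+F_1/s .$$
Here $|A_1|=O(\Delta)$, and the rows of $A_1$ have norm $O(\sqrt\rho)$ because of clipping. So Lemma D.1 applies to the column step, with $(A_1,T^{-1})$ in place of $(E,T)$. It gives $N_2,F_2,V_2$ with
$$Y_1'=(Y_1+E_1)T,\qquad E_1=V_2-Y_1A_1^\top X_1/m+F_2/s',$$
where $F_2=Y_1(I-T^2)+H_2(T-I)$.

**Proof of the bound on $b^+$.** Let $\Gamma:=Y_1^\dagger E_1$. The key cancellation comes from the identity
$$Y_0^\top N_2/n=\mathrm{avg}_\Omega\,D_{ij}\,y_{0,j}x_{1,i}^\top=N_1^\top X_1/m.$$
It gives
$$Y_1^\dagger V_2=Y_0^\top N_2/n+O_F(\epsilon\Delta)=V_1^\top X_1/m+O_F(\epsilon\Delta),\tag{5}$$
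where the first step uses Lemma D.1 and $|Y_1-Y_0|\le\epsilon$, and the second uses the identity and Lemma D.1. By (T2) and (T5),
$$F_1^\top X_1/m=2B+O_F(\epsilon b),\qquad Y_1^\dagger F_2=-2B+O_F(\epsilon b).$$
Substituting these into the definition of $\Gamma$, we get
$$\Gamma=-\kappa B+O_F(\epsilon\Delta),\qquad\kappa:=2/s+2/s'\in[2/s,4/s].$$

Now $Y_1^\dagger Y_1'=(I+\Gamma)T$. An eigenvalue $u$ of $B$ gives the singular value $e^u(1-\kappa u)$ of $(I-\kappa B)T$. Since $|u|\le\epsilon$, the logarithm of this singular value has absolute value at most $(1-1/s)|u|$. Mirsky's inequality now gives $b^+\le(1-1/s)b+O(\epsilon\Delta)$.

**Proof of the bound on $\alpha^+$.** Let $P_0$ and $P_1$ project onto the column spaces of $Y_0$ and $Y_1$. By Definition 4.1, the new errors are
$$A^+=A_1+(X_1+A_1)\Gamma^\top,\qquad E^+=(I-P_1)E_1(I+\Gamma)^{-1}.\tag{6}$$
Since $\|\Gamma\|_F=O(\epsilon\alpha+b/s)$,
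$$A^+=V_1+O_F(\epsilon\alpha+b/s),\qquad E^+=(I-P_1)V_2+O_F(\epsilon\alpha+b/s).$$
The first step of (5) also gives $|P_1V_2|^2=|P_0N_2|^2+O(\epsilon\Delta^2)$. Put $\tilde N:=(I-P_0)N_2$. By Lemma D.1 and Pythagoras,
$$|V_1|^2+|(I-P_1)V_2|^2\le|N_1|^2+|\tilde N|^2+O(\epsilon\Delta^2).$$
Moreover,
$$|N_1|^2+|\tilde N|^2=\mathrm{avg}_\Omega\,D_{ij}\big(N_1Y_0^\top+X_1\tilde N^\top\big)_{ij}\le(1+\epsilon)\|D\|_\Omega\big(|N_1|^2+|\tilde N|^2\big)^{1/2},$$
where the first step uses the definitions of $N_1$ and $N_2$, and the second uses Cauchy–Schwarz and (3) for $(X_1,Y_0)$.

Since $\epsilon=o(L^{-3})$, these bounds and Lemma C.3 give
$$|V_1|^2+|(I-P_1)V_2|^2\le(1-L^{-3})\alpha^2+O(b^2/s^2).$$
Taking square roots and adding the error $O(\epsilon\alpha+b/s)$ proves the claim. ∎

**Lemma E.2** (Induction). *Let $\lambda:=1/(4C_1)$ and $\Psi:=b+\lambda\alpha$. Suppose that initially $\Psi\le\lambda\epsilon$ and the second chain has rows of norm at most $4\sqrt\rho$. As long as the sweeps are typical, each sweep multiplies $\Psi$ by at most $1-1/(2s)$.*

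*Proof.* The bound $\Psi\le\lambda\epsilon$ implies $\alpha,b\le\epsilon$. By Lemma E.1,
$$\Psi^+\le\Big(1-\frac{3/4-C_1\epsilon}{s}\Big)b+\Big(1-\frac{L^{-3}}3+\frac{C_1\epsilon}\lambda\Big)\lambda\alpha\le\Big(1-\frac1{2s}\Big)\Psi,$$
where the last step uses $\epsilon=L^{-4}$ and $s\ge L^4$. Both hypotheses therefore hold again at the next sweep. ∎

## F Initialization

Our starting point combines the classical tetrachoric correlation with singular value thresholding [Cha15]. A related initialization for item factor analysis appears in [ZCL20].

Let $v(y):=y/\sqrt{\sigma^2+\|y\|^2}$. Define $\mathrm{Inv}$ to project a vector onto the ball of radius $\sqrt{\rho/(\sigma^2+\rho)}$ and then apply $v^{-1}(u)=\sigma u/\sqrt{1-\|u\|^2}$. This map commutes with rotations, and its outputs have norm at most $\sqrt\rho$. Its Lipschitz constant is at most $\sigma(1+\rho/\sigma^2)^{3/2}=O(\sqrt kL^{3/2})$.

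**Algorithm 2** (Initialization). Let $z_{ij}$ be the sign of $M^*_{ij}$, which the observation determines. Put $Z:=(W\circ z)/\sqrt{dd'}$ and $\zeta:=L^{-36}k^{-3/2}$.

1. Obtain $\hat\Sigma$ from $Z^\top Z$ by keeping only the eigenvalues above $2\zeta$.
2. Apply $x\mapsto\sin(\pi nx/2)$ to each entry of $\hat\Sigma$. Let $\hat U\hat U^\top$, with $\hat U\in\mathbb R^{n\times k}$, be the nearest positive semidefinite matrix of rank at most $k$.
3. Return the rows $\hat y_j:=\mathrm{Inv}(\hat U_j)$ and $\hat x_i:=\mathrm{Inv}\big(\sqrt{\pi/2}\;\mathrm{avg}_{j\sim i}z_{ij}\hat y_j\big)$.

In this section only, $\pi$ is the usual constant.

**Lemma F.1.** *With high probability, $|\hat X-X^*Q|+|\hat Y-Y^*Q|=O(L^{-6})$ for some orthogonal $Q$.*

*Proof.* We drop the stars. Condition on $Y$, and let $U$ have rows $v(y_j)$. With high probability, $\|y_j\|^2\le\rho$, $Y^\top Y/n=I+O(\epsilon)$, and $|\langle y_j,y_{j'}\rangle|=O(\sqrt kL)$ for $j\ne j'$.

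**The population matrix.** Let $z\in\{\pm1\}^n$ be a complete row of signs, generated by $x$. Sheppard's formula says that $\Sigma:=\mathbb E[zz^\top]$ has off-diagonal entries $\frac2\pi\arcsin\langle U_j,U_{j'}\rangle$. Also $\mathbb E[zx^\top]=\sqrt{2/\pi}\,U$.

Hence $\Sigma_0:=\Sigma-\frac2\pi UU^\top$ is the covariance of a regression residual. It is positive semidefinite with trace at most $n$. Since $\arcsin t-t=O(|t|^3)$ and $|\langle U_j,U_{j'}\rangle|=O(L/\sqrt k)$,
$$\|\Sigma_0/n\|_F^2=O(L^6/k^3+1/n),\qquad\|\Sigma/n\|=O(L^3/k).$$

**Concentration.** The rows of $Z$ are independent and have squared norm $1/d'$. Moreover,
$$\mathbb E[Z^\top Z]=\frac{W^\top W}{dd'}\circ\Sigma .$$
The first factor is within $\gamma^2$ of $\mathbf 1\mathbf 1^\top/n$ in spectral norm. Entrywise multiplication by a correlation matrix does not increase the spectral norm. So the matrix Bernstein inequality [Tro12] gives, with high probability,
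$$\|Z^\top Z-\Sigma/n\|\le\gamma^2+O\big(\sqrt{L^4/(kd')}+L/d'\big)\le\zeta .$$
In particular $\|Z\|=O(L^{3/2}/\sqrt k)$.

**Thresholding.** Let $\lambda_l$ be the eigenvalues of $\Sigma/n$, and suppose $r$ of them exceed $\zeta$. Then $\hat\Sigma$ has rank at most $r$, and it is within $4\zeta$ in spectral norm of the best rank-$r$ approximation of $\Sigma/n$. Therefore
$$\|\hat\Sigma-\Sigma/n\|_F^2=O\Big(\sum_l\min\{\lambda_l^2,\zeta^2\}\Big)=O\big(k\zeta^2+\min\{\|\Sigma_0/n\|_F^2,\zeta\}\big)=O(L^{-22}/k^2),$$
where the second step uses Weyl's inequality and $\mathrm{tr}(\Sigma_0/n)\le1$, and the last uses $\min\{x,y\}\le x^{1/3}y^{2/3}$.

**Recovering $Y$.** The sine is Lipschitz and undoes the arcsine off the diagonal. Thus $\|\hat U\hat U^\top-UU^\top\|_F^2=O(n^2L^{-22}/k^2)$. By [TBSSR16, Lemma 5.4],
$$\min_Q\|\hat U-UQ\|_F^2\le\frac{\|\hat U\hat U^\top-UU^\top\|_F^2}{2(\sqrt2-1)\sigma_k(U)^2},$$
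where $\sigma_k(U)$ is the $k$th singular value of $U$. We have $\sigma_k(U)^2\ge n/(2(\sigma^2+\rho))$, so $|\hat U-UQ|^2=O(L^{-21}/k)$. Applying $\mathrm{Inv}$ gives $|\hat Y-YQ|=O(L^{-9})$.

**Recovering $X$.** Given $x_i$, the vectors $z_{ij}y_j$ are i.i.d. and subgaussian, with mean $\sqrt{2/\pi}\,v(x_i)$. Their average has error $O(\sqrt{kL/d})$ by Fact A.1. Replacing $YQ$ by $\hat Y$ changes the matrix of averages by at most $\|Z\|\,|\hat Y-YQ|$ in the norm $|\cdot|$. Applying $\mathrm{Inv}$ gives
$$|\hat X-XQ|=O(kL^2/\sqrt d+L^3\cdot L^{-9})=O(L^{-6}).\qquad∎$$

## G Proof of Main Result

### G.1 Correctness

Draw the starting point of the reference chain from $\pi$, independently of the other chain given the observations. It has the same joint law with the observations as $(X^*,Y^*)$, so Lemma F.1 applies to it. By Lemma A.3, the initial value of $\Psi$ is $O(L^{-6})\le\lambda\epsilon$ with high probability.

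By Lemma B.2, all sweeps are typical with probability $1-O(m^{-18})$. For any constant $C'$, Lemma E.2 then gives $\Psi\le m^{-C'}$ after $t-1$ sweeps, provided $t\ge CsL$ and $C$ is large enough.

We change the coupling in the last sweep. By Lemma A.3, after a rotation the two states differ by $\mathrm{poly}(m)\Psi$. With the same $\omega$, so do $M$ and $M'$. All rows are now well-conditioned.

The conditional law of $x_i$ is Gaussian, with precision $\Lambda_i=I+sC_i(Y)\succeq I$ and mean $\Lambda_i^{-1}\sigma^{-2}\sum_{j\sim i}M_{ij}y_j$. These parameters are polynomially bounded, and they differ between the chains by $\mathrm{poly}(m)\Psi$. The formula for the Kullback–Leibler divergence of Gaussians and Pinsker's inequality bound the total variation distance by $\mathrm{poly}(m)\Psi$.

Take $C'$ large. A maximal coupling makes $X_1'=X_1$ with high probability, and the same argument then makes $Y_1'=Y_1$. By (T1), neither matrix is clipped. The chains now agree up to a rotation. Since $\pi$ is rotation invariant, the final uniform rotation proves Part 1.

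Suppose instead that the second chain starts from an independent draw from $\pi$. Both starting points are within $O(L^{-6})$ of the output of Algorithm 2, up to rotations. So the same proof applies. The plain sampler is now stationary, and by Lemma B.2 it has no row longer than $\sqrt\rho$, with probability $1-O(m^{-18})$. It therefore coincides with the clipped sampler. This proves the first statement of Part 2.

### G.2 Dense Designs Need No Clipping

Suppose $d\ge n/L$, and start from Algorithm 2. Work on the event that all sweeps are typical. We show that no row is ever clipped.

Throughout the run, $|A|$, $|E|$ and $|A_1|$ are $O(L^{-6})$. Hence
$$\mathrm{avg}_{j\sim i}\|e_j\|^2\le(n/d)|E|^2\le\epsilon^2\quad\text{for every }i.$$
The same holds for $A$ and $A_1$ along every column, since $m/d'=n/d$.

We prove by induction that all rows of $A$ and $E$ have norm at most $2.5\sqrt\rho$. This holds initially, since both chains start with rows of norm at most $\sqrt\rho$.

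In row $i$, the two products differ by $\langle a_i,y_j\rangle+\langle x_i+a_i,e_j\rangle$. The second term has root mean square $O(\epsilon\sqrt\rho)$ over $j\sim i$. To the first term, apply the proof of Lemma C.3 within this one row, with (T4) in place of Lemma C.2. This gives
$$(\mathrm{avg}_{j\sim i}D_{ij}^2)^{1/2}\le(1-L^{-3})\|a_i\|+O(\epsilon\sqrt\rho).$$
The norm of $N_i$ is at most $1+\epsilon$ times the left side. Every other term on the right of (4) is $O(\epsilon\sqrt\rho)$, using $|R_{ij}|\le2\sqrt\rho$. Therefore
$$\|\tilde x_i-x_i\|\le2.5\sqrt\rho\,(1-L^{-3}/2).$$
The new row of $X'$ has norm below $4\sqrt\rho$, so it is not clipped.

The same argument applies to the column step. Finally, (6) changes each row of $A_1$ and $E_1$ by $O(\epsilon\sqrt\rho)=o(L^{-3}\sqrt\rho)$. This closes the induction and completes Part 2.

### G.3 Running Time

As in [SYYZ25], we solve the regressions iteratively to high accuracy. No preconditioner is needed here.

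Write the normal equation as $B_ix=r_i$, where $B_i=C_i(Y')+I/s$. Starting from zero, run $\ell=O(L)$ steps of $x\leftarrow x+r_i-B_ix$. Each step costs $O(dk)$. The result is $J_i$ times the exact solution, where $J_i=I-(I-B_i)^\ell$.

On a well-conditioned row, $\|J_i-I\|\le2^{-\ell}$. Let the exact draw have law $\mathcal N(\nu_i,\Lambda_i^{-1})$. The computed draw is also Gaussian, and $J_i$ commutes with $\Lambda_i$. Their Kullback–Leibler divergence is therefore $O(4^{-\ell}(k+\nu_i^\top\Lambda_i\nu_i))$. Moreover,
$$\nu_i^\top\Lambda_i\nu_i\le\sigma^{-2}\sum_{j\sim i}M_{ij}'^2\le\mathrm{poly}(m)$$
on typical sweeps, by (T1) and Lemma C.1.

For a large enough constant in $\ell$, the whole run thus agrees, with probability $1-O(m^{-18})$, with a run that is exact on all well-conditioned rows. Our proof of Part 1 covers that run.

A sweep costs $\widetilde O(|\Omega|k)$, and there are $\widetilde O(d/k)$ sweeps. Algorithm 2 costs $O(|\Omega|d+n^3)$. This proves Part 3.

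### G.4 Lower Bound

Let $g:=\|X\|_F^2-mk$, which is rotation invariant. We work in $L^2$ of the joint law of the observations and $(M,X,Y)$. In this space $\|g\|^2=2mk$.

**The chain moves $g$ slowly.** Each of the three updates acts as a conditional expectation, and hence as an orthogonal projection. Only the row update changes $g$. For its projection $P_X$,
$$\|g-P_Xg\|^2\le4\sum_i\mathbb E[x_i^\top\Lambda_i^{-1}x_i]=4\sum_i\mathbb E\,\mathrm{tr}\,\Lambda_i^{-1}=O(mk/s),$$
where the first step is the Gaussian Poincaré inequality, the second uses the independence of $X$ and $Y$ under the prior, and the last uses (T2) and $\Lambda_i\succeq I$.

For any orthogonal projection $P$ and any $f$,
$$\|g-Pf\|^2=\|g-Pg\|^2+\|P(g-f)\|^2\le\|g-Pg\|^2+\|g-f\|^2 .$$
Iterating this inequality, as in [Gao15], shows that the $t$-sweep operator $\mathcal P_t$ satisfies $\|g-\mathcal P_tg\|^2=O(tmk/s)$. By stationarity,
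$$\mathbb E(g_t-g_0)^2=2\langle g,g-\mathcal P_tg\rangle=O(mk\sqrt{t/s}).\tag{7}$$

**The posterior spreads $g$ out.** Take an independent posterior sample $(X,Y)$. Condition on the directions of $X$ and $Y$ and on $\|X\|_F\|Y\|_F$. These determine $XY^\top$, so the observations carry no further information about $u:=\log\|X\|_F^2$.

Under the prior, $\|X\|_F^2$ and $\|Y\|_F^2$ are independent chi-squared variables. The conditional density $f$ of $u$ therefore satisfies
$$-(\log f)''=(\|X\|_F^2+\|Y\|_F^2)/2.$$
Consider a point $u$ where both squared norms are at most $2mk$. Within distance $1$ of it, this curvature is $O(mk)$. So $f(u+x)+f(u-x)=\Omega(f(u))$ for $0\le x\le(mk)^{-1/2}$. Integrating gives $f(u)=O(\sqrt{mk})$.

With probability $1-o(1)$, we have $mk/2\le\|X\|_F^2\le2mk$ and $\|Y\|_F^2\le2mk$. Hence, for every fixed $h>0$,
$$\Pr\big[|g-g_0|\le h\sqrt{mk}\,\big]=O(h)+o(1).$$
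By (7), the chain at time $t$ lies in the same set with probability $1-O(\sqrt{t/s}/h^2)$. Choose $h$ small, and then $c$ small. For $t\le cs$ the two probabilities differ by at least $0.9$. This proves Part 4. ∎
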